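# The Price of an Unknown Arrival Pattern in Demand Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.**

**Problem definition.** A seller learns demand while pricing. It can revise the price only at the start of each of $T$ periods, and it does not know how many customers a period will bring. We determine what this ignorance costs for an arbitrary class of demand models.

**Methodology/results.** Our benchmark is the minimax regret of a seller who knows the arrival counts and meets them in decreasing order. No guarantee that is insensitive to the order of the periods can be smaller. We prove three tight results. First, not knowing the order costs only a universal constant factor. Second, knowing nothing about the counts costs a factor $\Theta(\sqrt{\log T})$: every demand class admits a policy with this ratio, and some finite classes admit no better one. Third, for concave revenues and an unknown order, the best attainable product of the inflation in expected regret and the inflation in its conditional value at risk at level $\delta$ is $\Theta(1/\delta)$. The upper bounds come from replaying, at random times, policies designed for known traffic.

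**Managerial implications.** A bound on how busy the busiest periods can be suffices to match the benchmark up to a constant, provided price experiments are randomly timed. Protection against rare large losses can require slower experimentation, and we identify its cost.

## 1. Introduction

We consider a seller who must learn the demand for a product from the sales that its own prices generate. Most of the theory lets the price change after every customer. Many retailers instead commit to a price for a day or a week. Pakiman, Chen, Nadarajah and Jasin (2020) model this practice: the price is fixed at the start of each period, and the number of customers is revealed only afterwards. An experiment intended for a few customers may therefore be shown to a crowd.

For a finite set of demand models, these authors propose an adaptive risk learning (ARL) policy. They bound its regret by a multiple of the number of customers who arrive before the true model is identified. Their aim is to balance regret and risk without knowing the arrival pattern, but they give no lower bound and measure tail risk only numerically. Two basic questions remain. How much must a seller lose by not knowing the pattern? Which combinations of regret and risk are attainable?

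We answer both relative to the following benchmark. Let $V(N)$ be the minimax regret of a seller who knows the pattern $N=(N_1,\dots,N_T)$, and let $N^\downarrow$ be $N$ sorted in decreasing order. A seller who does not know $N$ cannot stay close to $V(N)$ on all patterns, even for linear demand (Proposition 1). Any guarantee that ignores the order of the periods is at least $V(N^\downarrow)$. We show that this benchmark is nearly attainable for every demand class, and we find the exact order of the gap:

$$
\sup_{\text{demand classes}}\ \inf_{\text{policies}}\ \sup_{N\text{ with at most }T\text{ periods}}\ \frac{\text{worst-case regret on }N}{V(N^\downarrow)}=\Theta\big(\sqrt{\log T}\big).
$$

### 1.1. Contributions

1. We convert any policy for a known decreasing pattern into one policy for all reorderings of that pattern and all less concentrated patterns. Regret grows by a factor of at most 23 under each demand model (Theorem 1).

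2. We give a policy that knows nothing about the pattern, not even $T$, and has regret $O(\sqrt{\log T})\,V(N^\downarrow)$ on every pattern. It also controls the expected loss in each single period (Theorem 2). We prove a matching lower bound that uses only decreasing patterns, on which the benchmark is the true informed optimum (Theorem 3).

3. For concave revenues, we determine the worst-case trade-off between expected regret and tail risk under an unknown order, up to universal constants (Theorem 4).

The upper bounds in the first two items need no finiteness, parametric form, smoothness or separation of the demand models.

### 1.2. Novelty and Related Literature

In work on limited price changes (Cheung et al. 2017, Perakis and Singhvi 2024) and batched bandits (Perchet et al. 2016, Gao et al. 2019), the learner chooses the batch sizes. Tracà et al. (2021) time exploration around traffic that is known in advance.

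Besides Pakiman et al. (2020), the closest work is Qiao and Wu (2026), where the environment imposes the batches. For stochastic bandits with finitely many arms, which may be mixed within a batch, they bound regret in terms of a batch growth ratio. For three adversarial problems they obtain bounds proportional to $\|N\|_2$, with or without knowledge of $N$. Black-box reductions for delayed or batched stochastic bandits pay the number of actions times the largest delay (Joulani et al. 2013) or a factor of the batch size (Provodin et al. 2021). Our factors depend on neither the number of prices, the demand class, nor the batch sizes.

Per-period guarantees are known for several specific bandit and reinforcement learning models (Liu et al. 2024) and for convex optimization (Cutkosky 2019). Ours hold in expectation for every class. Simchi-Levi et al. (2023) study a trade-off between regret and tail risk caused by reward noise. The trade-off studied here is caused by traffic.

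We borrow several ideas.

- Hiding exploration at random positions appears in Mansour et al. (2020).
- Lemma 2 is the stable lottery theorem of Cheng et al. (2020), from committee selection.
- Charging an overshooting period separately and then resetting a budget follows Qiao and Wu (2026).
- Proposition 2 adapts the winner-picking method of Awerbuch et al. (1996).
- Our lower bounds use the uninformative price of Broder and Rusmevichientong (2012) and the secret sharing of Shamir (1979).

### 1.3. Structure

Section 2 defines the model and the benchmark. Section 3 develops randomized replay. Section 4 determines the cost of a wholly unknown pattern, Section 5 treats tail risk, and Section 6 concludes. The electronic companion contains the proofs.

## 2. Constrained Dynamic Pricing with Unknown Arrivals

A *demand class* consists of a price set $\mathcal P$, an arbitrary set $\Theta$ of models, and a demand distribution $\mathrm D(p;\theta)$ for each price and model. Let $r(p;\theta)$ be the expected revenue from one customer. The loss per customer is

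$$\Delta_\theta(p):=\sup_{p'\in\mathcal P}r(p';\theta)-r(p;\theta),$$

which we assume is uniformly bounded.

An *arrival pattern* is a sequence $N=(N_1,\dots,N_T)$ of positive integers, fixed before selling starts. We write $|N|$ for its sum and $N_{<t}$ for its first $t-1$ entries. "Decreasing" always means nonincreasing.

In period $t$ the firm posts one price $p_t$. It then observes $N_t$ and the demands of these $N_t$ customers, which are independent draws from $\mathrm D(p_t;\theta)$. A policy $\pi$ chooses $p_t$ using the past and private randomness. For Bernoulli, Poisson or known-variance Gaussian demand, period totals suffice, because individual demands can be resampled from them.

The loss, regret and minimax regret are

$$
L(\pi,N,\theta):=\sum_tN_t\Delta_\theta(p_t),\qquad R(\pi,N,\theta):=\mathbb E\,L(\pi,N,\theta),\qquad V(N):=\inf_\pi\sup_\theta R(\pi,N,\theta).
$$

The policy in the infimum may be tailored to $N$, so $V(N)$ is the regret of an *informed* firm. Let $\varepsilon_0:=V((1))$ be the minimax loss with no data. We assume $\varepsilon_0>0$, since otherwise $V$ vanishes. The first price uses no data, so

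$$V(N)\ge\varepsilon_0N_1. \tag{1}$$

One might hope to compete with $V(N)$ itself. This fails in the simplest parametric model.

**Proposition 1.** *Let $\mathcal P=[\frac12,\frac32]$ and $\Theta=[0,1]$, and let demand be $2+\theta-(1+\theta)p$ plus standard normal noise. Let $M\ge2$. If one policy satisfies $\sup_\theta R(\pi,N,\theta)\le\rho V(N)$ whenever $|N|\le M$, then $\rho\ge cM^{1/4}/\sqrt{\log M}$ for a universal $c>0$.*

We therefore compete with $V(N^\downarrow)$. If a worst-case regret bound $G(N)$ holds for all patterns and is unchanged by reordering, then $G(N)=G(N^\downarrow)\ge V(N^\downarrow)$. Competing with $V(N^\downarrow)$ thus means competing with all such bounds at once.

ARL has no class-independent guarantee of this kind. Take prices $1,3,9$ and two models with revenues $(1+\varepsilon,1,\frac12)$ and $(\frac12,1,1+\varepsilon)$. ARL must open with a price that separates the models, so it loses $\Omega(M)$ under one of them on the pattern $(M)$. The middle price shows that $V((M))\le\varepsilon M$.

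## 3. Randomized Replay Framework

We first describe how to imitate a policy that was designed for other traffic. We then use this device to remove the need to know the order of the periods.

### 3.1. Replaying a Plan

A *plan* is a decreasing pattern $A$ together with a policy $\sigma$ for it. The firm keeps a *virtual run* of the plan. At step $i$, the policy $\sigma$ requests a price $q_i$ and waits until it is fed $A_i$ demands observed at that price.

For $0<u\le|A|$, let $H_u(A)$ be the shortest prefix of $A$ with sum at least $u$, and let $\gamma_u(A)$ be its last entry. Set $\gamma_u(A)=0$ for $u>|A|$. The sum of $H_u(A)$ is below $u+A_1$. Entries larger than $\gamma_u(A)$ precede the last entry of $H_u(A)$, so

$$\sum_i\big(A_i-\gamma_u(A)\big)_+<u. \tag{2}$$

This also holds trivially for $u>|A|$.

Lay the steps along $(0,|A|]$, giving step $i$ length $A_i$, and let $q(x)$ be the price at position $x$. Once $H_u(A)$ has been run, the *default price at level $u$* is $q(X)$, with $X$ uniform on $(u/2,u]$. Given the run, its expected loss is $2F_u/u$, where

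$$F_u:=\int_{u/2}^u\Delta_\theta(q(x))\,dx.$$

A *replay* takes the next few steps of a run, a cap $n$ no larger than any of their sizes, a window $W$ and a default price. It proceeds as follows.

1. Draw a shift $U$ uniformly from $[0,W]$. Starting at $U$, lay down consecutive half-open slots, with length $2A_i$ for step $i$.
2. Start a clock at zero. In each period, post $q_i$ if the clock is in slot $i$, and otherwise post the default price.
3. After the period, add $\min(N_t,n)$ to the clock. When the clock leaves slot $i$, feed $\sigma$ the first $A_i$ demands collected in that slot.

The cap stops a busy period from skipping steps. The shift makes it unlikely that a busy period meets any particular step. In all our algorithms the schedule depends only on arrival counts and auxiliary random numbers, never on prices or demands.

**Lemma 1.** *(a) The periods assigned to step $i$ add at most $3A_i$ to the clock. Once the clock has passed slot $i$, they contain at least $A_i$ customers.*

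*(b) Each period of a replay is assigned to step $i$ with probability at most $2A_i/W$.*

*(c) Given the auxiliary random numbers, the virtual run has the law of $\sigma$ on $A$ under the true model.*

### 3.2. Algorithm

**Algorithm 1 (Randomized Replay).** *Input:* a plan $(A,\sigma)$ and a stretch $\lambda\ge1$. Put $u_j=2^jA_1$, and let $J$ be the largest index with $u_J\le|A|$.

- **Stage 0.** Post $q_1$ until at least $A_1$ customers have been served. Feed the first $A_1$ demands to $\sigma$.
- **Stage $j=1,\dots,J$.** Replay the steps of $H_{u_j}(A)$ not yet run, with cap $\gamma_{u_j}(A)$, window $\lambda u_j$ and the default price at level $u_{j-1}$. End the stage when the clock reaches $(\lambda+2)u_j$.
- **Afterwards.** Post the default price at level $u_J$.

### 3.3. Theoretical Results

Write $N\preceq A$ if, for every $k$, the $k$ largest entries of $N$ sum to no more than the $k$ largest entries of $A$, padding with zeros. This is weak majorization. It holds whenever $N$ is obtained from $A$ by reordering, shrinking or splitting periods.

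**Theorem 1 (An Unknown Order Costs a Constant).** *Let $\pi$ be Algorithm 1 with $\lambda=1$. For every $\theta$ and every $N\preceq A$,*

$$R(\pi,N,\theta)\le23\,R(\sigma,A,\theta).$$

*Consequently, for every demand class and every decreasing $A$,*

$$V(A)\le\inf_\pi\sup_{N\preceq A}\sup_\theta R(\pi,N,\theta)\le23\,V(A).$$

Thus, up to a constant, the decreasing order is the hardest one, and not knowing the order is no worse than facing it. The first inequality holds model by model, so it also transfers instance-dependent and Bayesian bounds. The algorithm needs only one run of $\sigma$.

The benchmark can be estimated from flat patterns. For decreasing $A$ with $T$ periods, put $n_j=\gamma_{u_j}(A)$, and let $E_j$ consist of $\lfloor u_j/n_j\rfloor$ periods of size $n_j$. Here $0\le j\le J\le\log_2T$.

**Corollary 1.** $\ \frac1{23}\max_jV(E_j)\le V(A)\le23\sum_jV(E_j)$.

A flat pattern is an ordinary sequential learning problem in which one observation is a batch of demands. Existing theory (e.g., Foster et al. 2021) therefore applies to each term.

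## 4. The Value of Knowing the Arrival Pattern

We now withhold all information about the pattern. Sections 4.1 and 4.2 give matching upper and lower bounds. Section 4.3 considers favorable orders.

### 4.1. Upper Bound: A Lottery over Plans

Suppose $V(N^\downarrow)\le B$. There are about $d=\log_2T$ relevant traffic levels. Starting a new plan at each level would cost order $dB$. Keeping one plan costs order $B$, but that plan may need shorter periods than the traffic provides.

We keep $m$ plans and start a new one only at levels where none of them fits. The next lemma limits the expected number of such levels to $d/(m+1)$. Taking $m\approx\sqrt d$ balances the two costs.

**Lemma 2 (Cheng et al. 2020).** *Let $\Gamma\subset\mathbb R^d$ be finite and nonempty, and let $m\ge1$. There is a random tuple $(x^1,\dots,x^m)\in\Gamma^m$ such that, for every $y\in\Gamma$,*

$$\mathbb E\,\#\{l:y_l>\max_kx^k_l\}\le\frac d{m+1}.$$

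For $B\ge\varepsilon_0$, let $\mathcal K_B$ be the set of decreasing patterns $A$ with $V(A)\le B$. Equip each with a policy whose worst-case regret on it is at most $2B$. By (1), the entries of these patterns are integers at most $B/\varepsilon_0$. For finitely many levels $u$, the vectors $(\gamma_u(A))_u$ with $A\in\mathcal K_B$ therefore form a finite set, and Lemma 2 applies.

An *attempt* with a run of $A$ at level $u$ replays the steps of $H_u(A)$ not yet fed, with cap $\gamma_u(A)$, window $u$ and the current default price. It ends once at least $6u$ real customers have been served. It *succeeds* if the clock has reached $5u$. Otherwise it fails, and the run is restored to its state before the attempt. If $\gamma_u(A)=0$, the attempt only posts the default price and fails.

**Algorithm 2 (Adaptive Replay).** Start with budget $B=\varepsilon_0$, level $u=1$, and a random default price with worst-case expected loss at most $2\varepsilon_0$. Time is divided into phases. Within a phase, run epochs $e=0,1,2,\dots$ as follows.

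1. Draw $2^e$ patterns from $\mathcal K_B$ by Lemma 2, applied to the next $4^e$ levels $u,2u,4u,\dots$. Open a virtual run for each.
2. At each of these levels, make an attempt with the drawn pattern that has the largest $\gamma_u$. If it fails, make a second attempt with a new run of a pattern maximizing $\gamma_u$ over $\mathcal K_B$. Adopt the level-$u$ default price of the successful run, and double $u$.

After every period, and before any other update, compute $V'=V(P^\downarrow)$, where $P$ lists the periods of the current phase. If $V'>B$, end the phase. Keep the default price, multiply both $B$ and $u$ by $2V'/B$, and start a new phase.

**Theorem 2 (An Unknown Pattern Costs at Most $\sqrt{\log T}$).** *There is a universal constant $C$ such that, for every demand class, every pattern $N$ with $T$ periods and every $\theta$, Algorithm 2 satisfies*

$$R(\pi,N,\theta)\le C\sqrt{\log(2T)}\;V(N^\downarrow).$$

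*Moreover, $\mathbb E\Delta_\theta(p_t)\le12\varepsilon_0$ for all $t$, and for $t\ge2$,*

$$\mathbb E\Delta_\theta(p_t)\le C\,\frac{V\big((N_{<t})^\downarrow\big)}{|N_{<t}|}. \tag{3}$$

Inequality (3) bounds the exposure to a sudden crowd at any time. With one customer per period, it says that one policy attains the minimax *average* regret in every single period, up to a constant, for every class.

Theorems 1 and 2 use only that losses are nonnegative and that observations under a fixed decision are i.i.d. They therefore also cover multi-product pricing, stochastic contextual bandits and episodic reinforcement learning with exogenous batches.

### 4.2. Lower Bound: The Factor Is Necessary

**Theorem 3 (An Unknown Pattern Can Cost $\sqrt{\log T}$).** *For every $T\ge256$ there is a demand class with finitely many prices and models, demands in $[0,2]$ and decreasing mean demand, with the following property. For every policy $\pi$, some decreasing pattern $N$ with at most $T$ periods satisfies*

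$$\sup_\theta R(\pi,N,\theta)\ge\frac{\sqrt{\log_2T}}{200}\,V(N)>0.$$

In the construction, traffic falls through $s\approx\sqrt{\log T}$ plateaus of unpredictable heights. Each pattern has a matching sequence of experiments, which costs one unit to start and $O(1)$ units to complete. An informed firm starts the right sequence. A sequence started without foresight helps on only $O(1)$ plateaus in expectation, and each remaining plateau costs about one unit.

### 4.3. Favorable Orders

The bound (3) weakens after a very busy period, because it treats that period as if it had come first. A different use of replay gives a guarantee that only improves as data accumulate. Let $v(n,k):=V((n,\dots,n))/(nk)$ be the informed regret per customer on $k$ periods of size $n$.

**Proposition 2.** *For every demand class there is one policy such that, for all $N,\theta,t$ and all positive integers $n,k$ with $\sum_{s<t}\min(N_s,n)\ge nk$,*

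$$\mathbb E\Delta_\theta(p_t)\le C\ln\ln(4k)\,v(n,k),$$

*where $C$ is universal.*

This policy competes in each period with the best flat pattern that the past traffic could have supported. We do not claim that its iterated logarithm is optimal.

## 5. Balancing Regret and Risk

Random timing controls the expected loss, but an experiment may still meet a crowd. We measure this risk by the conditional value at risk

$$\mathrm{CVaR}_\delta(L):=\sup\{\mathbb E[LZ]:0\le Z\le1/\delta,\ \mathbb EZ=1\},$$

which is the mean of the worst $\delta$-fraction of outcomes. Recall that $L$ is the loss due to pricing decisions. It excludes the demand noise that even a clairvoyant bears.

**Theorem 4 (The Regret–Risk Frontier).** *Fix $\delta\in(0,1)$.*

*(a) Let $\mathcal P$ be an interval and let every $r(\cdot;\theta)$ be concave. Run Algorithm 1 with $\lambda\in[1,\delta^{-1/2}]$, replacing each default price $q(X)$ by its average over $X$. For every $\theta$ and $N\preceq A$,*

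$$R(\pi,N,\theta)\le23\lambda\,R(\sigma,A,\theta),\qquad \mathrm{CVaR}_\delta\big(L(\pi,N,\theta)\big)\le\frac{23}{\lambda\delta}\,\mathrm{CVaR}_\delta\big(L(\sigma,A,\theta)\big).$$

*(b) There are two models with concave revenues, and a plan $(A,\sigma)$ with loss at most 7 almost surely under both, such that the following holds for all $\alpha\ge1$. Any policy with regret at most $\alpha$ under both models and all reorderings of $A$ has $\mathrm{CVaR}_\delta(L)\ge1/(20\alpha\delta)$ for some model and reordering.*

The optimal product of the two inflation factors is thus of order $1/\delta$, and the stretch $\lambda$ traces the frontier. If only tail risk matters, an unknown order costs a factor $\Theta(\delta^{-1/2})$.

## 6. Conclusion

Relative to an informed seller whose busiest periods come first, an unknown order costs a constant factor and a wholly unknown pattern costs $\Theta(\sqrt{\log T})$. Tail risk is polynomially more sensitive to this ignorance than expected regret is.

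The results have limits. Arrivals must not react to past prices, and our constants are not optimized. Algorithm 1 is as efficient as the policy it replays, but Algorithm 2 needs minimax values and is not claimed to be efficient. The class in Theorem 3 is artificial, so particular demand families may allow smaller ratios. Identifying those families is a natural next question.

## References

Awerbuch B, Azar Y, Fiat A, Leighton T (1996) Making commitments in the face of uncertainty: How to pick a winner almost every time. *STOC*.

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Operations Research* 60(4).

Cheng Y, Jiang Z, Munagala K, Wang K (2020) Group fairness in committee selection. *ACM Transactions on Economics and Computation* 8(4).

Cheung WC, Simchi-Levi D, Wang H (2017) Dynamic pricing and demand learning with limited price experimentation. *Operations Research* 65(6).

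Cutkosky A (2019) Anytime online-to-batch conversions, optimism, and acceleration. arXiv:1903.00974.

Foster DJ, Kakade SM, Qian J, Rakhlin A (2021) The statistical complexity of interactive decision making. arXiv:2112.13487.

Gao Z, Han Y, Ren Z, Zhou Z (2019) Batched multi-armed bandits problem. *NeurIPS*.

Joulani P, György A, Szepesvári C (2013) Online learning under delayed feedback. *ICML*.

Liu J, Li Y, Wang R, Yang LF (2024) Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*.

Mansour Y, Slivkins A, Syrgkanis V (2020) Bayesian incentive-compatible bandit exploration. *Operations Research* 68(4).

Pakiman P, Chen B, Nadarajah S, Jasin S (2020) Adaptive risk mitigation in demand learning. arXiv:2011.10690.

Perakis G, Singhvi D (2024) Dynamic pricing with unknown nonparametric demand and limited price changes. *Operations Research* 72(6).

Perchet V, Rigollet P, Chassang S, Snowberg E (2016) Batched bandit problems. *Annals of Statistics* 44(2).

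Provodin D, Gajane P, Pechenizkiy M, Kaptein M (2021) The impact of batch learning in stochastic bandits. arXiv:2111.02071.

Qiao M, Wu K (2026) Adversarially batched online learning. arXiv:2611.17500.

Shamir A (1979) How to share a secret. *Communications of the ACM* 22(11).

Simchi-Levi D, Zheng Z, Zhu F (2023) Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.

Tracà S, Rudin C, Yan W (2021) Regulating greed over time in multi-armed bandits. *Journal of Machine Learning Research* 22.

---

# Electronic Companion

## EC.1. Proofs

### Proof of Proposition 1

The optimal price is $p^*(\theta)=\frac12+\frac1{2(1+\theta)}$, and $\Delta_\theta(p)=(1+\theta)(p-p^*(\theta))^2$. Put $K=\lfloor\sqrt{M/2}\rfloor$. For $1\le k\le K$, consider $k$ periods of size one followed by a period of size $K^2$.

An informed firm can post $\frac12$ for $k$ periods, losing at most $\frac14$ in each. This gives an estimate $\hat\theta\in[0,1]$ with mean squared error at most $4/k$. Since $p^*$ is $\frac12$-Lipschitz, posting $p^*(\hat\theta)$ loses at most $2/k$ per customer. Hence $V\le k/4+2K^2/k\le3K^2/k$.

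It follows that, when all periods have size one, the given policy satisfies $\mathbb E_\theta\Delta_\theta(p_{k+1})\le3\rho/k$ for all $\theta$ and $k\le K$. As $\rho\ge1$,

$$\sum_{t\le K}\mathbb E_0(p_t-1)^2\le4\rho\ln(eK).$$

Take $\theta^2=1/(4\rho\ln(eK))$. The mean demands under $0$ and $\theta$ differ by $\theta(1-p)$. The two $K$-period histories therefore have Kullback–Leibler divergence at most $\frac12$, and total variation distance at most $\frac12$.

The two optimal prices differ by at least $\theta/4$, so $\Delta_0+\Delta_\theta\ge\theta^2/32$ everywhere. Thus

$$6\rho/K\ge\mathbb E_0\Delta_0(p_{K+1})+\mathbb E_\theta\Delta_\theta(p_{K+1})\ge\theta^2/64.$$

This gives $\rho^2\ge K/(1536\ln(eK))$. $\square$

### Proof of Lemma 1

(a) The clock advances by at most $n\le A_i$ per period. It enters slot $i$ less than $n$ beyond the left end, and leaves less than $n$ beyond the right end. The assigned periods therefore add at most $2A_i+n$, and at least $2A_i-n$ if the slot has been passed. The number of customers is at least the clock advance.

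(b) The clock value in a given period does not depend on $U$. It lies in slot $i$ only if $U$ lies in a fixed interval of length $2A_i$.

(c) Given the auxiliary random numbers, the customers whose demands are fed to each step are fixed in advance. Those for step $i$ are shown $q_i$ and give fresh independent draws from $\mathrm D(q_i;\theta)$. The claim follows by induction on $i$, completing any unreached steps with imaginary demands. If failed attempts are erased, the same argument applies to the retained steps followed by the steps of any one attempt. $\square$

### Proof of Theorem 1

We treat a general $\lambda\ge1$, for later use. Since $N\preceq A$, we have $N_t\le A_1$ and $|N|\le|A|<2u_J$. The sum $\sum_t(N_t-n)_+$ equals the maximum, over $k\ge0$, of the sum of the $k$ largest entries minus $kn$. With $n_j=\gamma_{u_j}(A)$, inequality (2) therefore gives

$$\sum_t(N_t-n_j)_+<u_j. \tag{EC.1}$$

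The steps of stage $j\ge1$ have total size below $u_j+A_1-u_{j-1}\le u_j$, so a completed stage passes all its slots. Its clock stays below $(\lambda+2)u_j+n_j$, and $n_j\le u_j/2$. By (EC.1), the stage serves at most $(\lambda+3.5)u_j$ customers. Stage boundaries do not depend on the shifts.

By Lemma 1(c), the virtual run is independent of the shifts. Condition on it, and let $\Lambda=\sum_iA_i\Delta_\theta(q_i)$. We split the real loss into three parts.

**Default prices.** In stage $j$ these cost at most

$$(\lambda+3.5)u_j\cdot\frac{2F_{u_{j-1}}}{u_{j-1}}=(4\lambda+14)F_{u_{j-1}}$$

in expectation. After stage $J$ they cost at most $4F_{u_J}$. The intervals $(u_j/2,u_j]$ are disjoint, so the total is at most $(4\lambda+14)\Lambda$.

**Stage 0 and customers counted by the clock in slots.** Stage 0 serves fewer than $2A_1$ customers. By Lemma 1(a), this part is surely at most $3\Lambda$.

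**Customers above the cap in slots.** Call their loss $Y$. By (EC.1) and Lemma 1(b), its conditional expectation is at most

$$\sum_{j\ge1}u_j\sum_{i\text{ in stage }j}\frac{2A_i}{\lambda u_j}\Delta_\theta(q_i)\le\frac{2\Lambda}\lambda.$$

Since $\mathbb E\Lambda=R(\sigma,A,\theta)$, we conclude that

$$R(\pi,N,\theta)\le(4\lambda+17+2/\lambda)\,R(\sigma,A,\theta). \tag{EC.2}$$

Setting $\lambda=1$ proves the first claim. For the second, take the infimum over $\sigma$ for the upper bound and take $N=A$ for the lower bound. $\square$

### Proof of Corollary 1

The entries of $H_{u_j}(A)$ are at least $n_j$ and sum to at least $u_j\ge|E_j|$. Hence $E_j\preceq A$, and Theorem 1 gives the lower bound.

For the upper bound, modify Algorithm 1 with $\lambda=1$ so that stage $j$ runs a fresh plan for $E_j$. Use a uniformly chosen step of that run as the next default price. Let $R_j$ be the plan's regret. Since $u_j/2<|E_j|\le u_j$, the slots fit, and the default price has expected loss at most $2R_j/u_j$. The three estimates in the preceding proof give regret at most $(18+3+2)\sum_jR_j$ on $A$. $\square$

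### Proof of Lemma 2

By the minimax theorem for finite games, it suffices to respond to a given distribution of $y$. Draw $x^1,\dots,x^m$ independently from that distribution. By exchangeability, $y_l$ is the strict maximum of the $m+1$ values in coordinate $l$ with probability at most $1/(m+1)$. Sum over $l$. $\square$

### Proof of Theorem 2

The phases and their budgets depend only on $N$. Call a period that ends a phase a *trigger*. Given the drawn patterns, the start, end and outcome of every attempt are determined. They do not depend on the shifts, so Lemma 1 applies conditionally on these draws.

**Step 1: When attempts succeed.** Initially $B/u=\varepsilon_0$, and this ratio never increases. Fix a phase, and let $P$ list its periods other than the trigger. If $P$ is nonempty, then $P^\downarrow\in\mathcal K_B$. By (1), all entries of $P$, and of every $A\in\mathcal K_B$, are at most $B/\varepsilon_0\le u$. This has two consequences.

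- An attempt serves fewer than $7u$ customers of $P$, and a level fewer than $14u$.
- The sum of $H_u(A)$ is below $2u$, so all slots end by clock time $5u$. A successful attempt therefore completes $H_u(A)$.

Suppose an attempt finishes within $P$ and $\gamma_u(A)\ge\gamma_u(P^\downarrow)$. By (2) for $P^\downarrow$, its clock exceeds $6u-u$, so it succeeds. In particular, every second attempt that finishes succeeds, and the algorithm is well defined.

A first attempt can fail only if $\gamma_u(P^\downarrow)$ exceeds $\gamma_u$ of every drawn pattern. The pattern $P$ does not depend on the draws, and the levels of each epoch are fixed once the phase starts. By Lemma 2, the expected number of failures in epoch $e$ is at most $4^e/(2^e+1)\le2^e$.

**Step 2: Loss in one period.** The default price always has expected loss at most $8B/u$. This holds initially. A default taken at level $u$ has expected loss $2\mathbb EF_u/u\le4B/u$, after which $u$ doubles. A phase change preserves $B/u$.

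By Lemma 1(b), replayed steps add at most $(2/u)\cdot2B$. Conditionally on the drawn patterns, therefore,

$$\mathbb E\Delta_\theta(p_t)\le12B/u\le12\varepsilon_0. \tag{EC.3}$$

This includes triggers, because $p_t$ is chosen before $N_t$ is seen.

Successive values of $u$ at least double. By (1), a trigger has size at most $V'/\varepsilon_0=B_{\rm new}/(2\varepsilon_0)\le u_{\rm new}/2$. Summing over the current and earlier values of $u$ gives $|N_{<t}|\le2(14+\frac12)u=29u$.

The current budget is either $\varepsilon_0$ or twice the value of $V$ at a sorted subsequence of $N_{<t}$. For $t\ge2$, Theorem 1 and (1) give $B\le46V((N_{<t})^\downarrow)$. Substituting both estimates into (EC.3) proves (3).

**Step 3: Number of epochs.** Number the levels of a phase $l=0,1,\dots$. Every entry of $P$ is at most the first value of $u$ in the phase. Completing level $l-1$ therefore takes at least $6\cdot2^{l-1}$ periods, so only levels $l\le\log_2T$ are entered.

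Epoch $e$ starts at level $(4^e-1)/3$. Every epoch entered thus satisfies

$$2^e\le z:=\sqrt{1+3\log_2T}.$$

Hence the phase draws at most $2z$ patterns and has at most $2z$ failures in expectation.

**Step 4: Loss on $P$.** By Lemma 1(b), the steps replayed in an attempt cost at most

$$7u\sum_i\frac{2A_i}u\,\mathbb E\Delta_\theta(q_i)=14\sum_iA_i\,\mathbb E\Delta_\theta(q_i)\le28B,$$

where the sums run over those steps. A default taken at level $u$ serves fewer than $28u$ customers of $P$. It costs at most $56\,\mathbb EF_u\le112B$.

The successful attempts of one drawn pattern use disjoint steps and disjoint intervals $(u/2,u]$. Together with their default prices, they therefore cost at most $(14+56)\cdot2B=140B$ *in total*.

A failure, the second attempt that follows it, and the resulting default cost at most $168B$ together. The default inherited at the start of the phase costs at most $14u\cdot8B/u=112B$. An unfinished first attempt costs at most $28B$. The expected loss on $P$ is therefore at most

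$$140B+2z(140+168)B\le756zB.$$

**Step 5: Summing over phases.** By (EC.3) and (1), a trigger costs at most $12\varepsilon_0N_t\le6B_{\rm new}$. Budgets more than double from phase to phase. By Theorem 1 and (1), none exceeds $46V(N^\downarrow)$, so they sum to at most $92V(N^\downarrow)$. The regret is at most $92(756z+6)V(N^\downarrow)$. $\square$

### Proof of Theorem 3

**Step 1: Patterns.** Put $s=\lfloor\sqrt{(\log_2T)/8}\rfloor$, $w=2s$, $n=2^{2ws}$ and $\bar T=n^2\le T$. A *code* is an integer vector $I=(j_1,\dots,j_s)$ with $2wg-w<j_g\le2wg$ for each $g$. Set $j_0=0$.

Segment 0 of $I$ is $\{1\}$. Segment $g\ge1$ consists of the integers in $(4^{j_{g-1}},4^{j_g}]$. Let $f_I(t)=2^{-j_g}$ on segment $g$, and let $f_I(t)=0$ after segment $s$. The pattern $N^I_t=nf_I(t)$, for $t\le4^{j_s}$, is integral and decreasing. Since $j_g-j_{g-1}>w$, for $g\ge1$ we have

$$\sum_{t\in\text{segment }g}f_I(t)^2\ge\tfrac34,\qquad 2^{-j_{g-1}}/s\ge2^{-j_g}. \tag{EC.4}$$

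For codes $I$ and $I'$, put $d_g=|j_g-j'_g|$. Let $x_g$ be the sum of $f_I(t)f_{I'}(t)$ over segment $g$ of $I$. This segment shares at most $4^{\min(j_g,j'_{g'})}$ periods with segment $g'$ of $I'$, so that overlap contributes at most $2^{-|j_g-j'_{g'}|}$. For $g'\ne g$, these distances exceed $w$ and are distinct on each side of $g$. Hence

$$x_g\le2^{-d_g}+2^{1-w}\le2^{-d_g}+\frac1{2s}.$$

Call $g\ge1$ *cheap* for $(I,I')$ if at least $d_g+1$ indices $g'>g$ have $d_{g'}=d_g$. For each $d$, at most $d+1$ indices with $d_g=d$ are not cheap. Thus

$$\sum_{g\text{ not cheap}}x_g+\frac1s\sum_{g\text{ cheap}}x_g\le\sum_{d\ge0}(d+1)2^{-d}+\frac12+\frac32=6. \tag{EC.5}$$

**Step 2: The demand class.** Let $\mathbb F$ be a finite field of large size $\kappa$. Each code $I'$ has a *chain* of actions. The chain consists of an entry action and the actions $(I',i,z)$ for $2\le i\le\bar T+1$ and $z\in\mathbb F$.

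A model $\theta$ consists of a code $I$ and the following *secrets* for every chain $I'$:

- passwords $z_{I',i}\in\mathbb F$ for $2\le i\le\bar T+1$;
- a polynomial $\varphi_{I'}$ over $\mathbb F$, of degree below $n$, with $\varphi_{I'}(0)=z_{I',2}$.

Each action has a cost $\ell_\theta\in[0,1]$ and produces one signal per customer.

- The entry of $I'$ has cost 1. Its signal is $(a,\varphi_{I'}(a))$, with $a$ uniform on $\mathbb F\setminus\{0\}$.
- The *valid step* $(I',i,z_{I',i})$ has cost $f_I(i)/s$ if $i$ lies in a segment of $I$ that is cheap for $(I,I')$. Otherwise it has cost $f_I(i)$. Its signal is the next password, or a blank at the end of the chain.
- Every other action has cost 1 and a blank signal.

Identify the actions with distinct prices in $[1,2]$, and the signals with distinct numbers $y\in(\frac12,1]$. At price $p$, a customer with signal $y$ demands $(1+\xi y)/p$. Here $\xi\in\{-1,1\}$ has conditional mean $-\eta\ell_\theta(p)/y$, for a small $\eta>0$.

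Observing the demand is equivalent to observing $(y,\xi)$, and $r(p;\theta)=1-\eta\ell_\theta(p)$. The last valid step of a chain has cost zero, so $\Delta_\theta=\eta\ell_\theta$. Mean demand is decreasing in $p$ for small $\eta$. We measure total loss in units of $n\eta$.

**Step 3: The informed firm.** On $N^{I'}$, post the entry of $I'$ in period 1. Except with probability at most $n^2/(\kappa-1)$, the $n$ evaluation points are distinct and determine $z_{I',2}$. Then post valid step $t$ of this chain in each period $t\ge2$.

By (EC.5), the loss is at most 7 under every model. The exceptional event adds at most $\bar Tn^2/(\kappa-1)\le1$ for large $\kappa$. Thus $V(N^{I'})\le8n\eta$. Also $V(N^{I'})>0$: under uniform secrets, any first action has cost 1 with probability at least $1-1/\kappa$.

**Step 4: An idealized experiment.** Fix any policy. Draw $I$ and the secrets uniformly and independently, and use the pattern $N^I$.

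A chain is *opened* at the end of the period in which its entry serves its $n$th customer. Its first password is then *released*. Each later password is released at the end of a period in which the preceding valid step is posted with an already released password.

Change the experiment in two ways. Make all signs $\xi$ fair and independent. Treat a correct but unreleased password as incorrect, for both cost and signal.

In this idealized experiment, an unreleased password is uniform given the history. For $i\ge3$, it has not affected any observation. For $i=2$, the firm has seen at most $n-1$ values of the polynomial at nonzero points, and these are independent of its value at zero.

The real and idealized experiments can therefore be coupled to agree, except with probability at most $\bar T/\kappa+\eta n\bar T$. Both losses are at most $\bar T$. Choose $\kappa$ large and then $\eta$ small, so that the expected losses differ by at most $0.05$. These choices do not depend on the policy.

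**Step 5: Loss in the idealized experiment.** Let $X$ be the expected loss, and let $Q$ be the number of chains opened. Opening a chain costs at least one unit, so $X\ge\mathbb EQ$.

Call segment $g\ge1$ *helped* if it is cheap for $(I,I')$ for some chain $I'$ opened in segment $g$ or earlier. Consider a period $t$ in an unhelped segment $g$. Valid step $i$ can be posted only if its chain is open and $i\le t$. If $i$ lies in segment $g$, its cost is $f_I(t)$. If it lies in an earlier segment, its cost is at least $f_I(t)$ by (EC.4). All other actions cost 1. By (EC.4), every unhelped segment therefore costs at least $\frac34$.

It remains to count helped segments. The idealized history through segment $g\ge0$ depends on $I$ only through $j_1,\dots,j_g$. Hence the event that a given chain $I'$ is opened in segment $g$ is independent of $j_{g+1},\dots,j_s$.

Let $Z_d$ count the indices $g'>g$ with $d_{g'}=d$. Each index qualifies independently, with probability at most $2/w=1/s$. The number of cheap indices after $g$ is $\sum_d(Z_d-d-1)_+$, and

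$$\mathbb E\sum_{d\ge0}(Z_d-d-1)_+\le\sum_{d\ge0}\mathbb E\binom{Z_d}{d+2}\le\sum_{d\ge0}\frac1{(d+2)!}<1.$$

Counting segment $g$ itself, a chain opened in that segment helps at most two segments in conditional expectation. Summing over $I'$ and $g$, the expected number of helped segments is at most $2\mathbb EQ\le2X$.

Thus $X\ge\frac34(s-2X)$, which gives $X\ge0.3s$. The real expected loss is at least $0.3s-0.05\ge s/4$. For some code $I$, therefore,

$$\sup_\theta R(\pi,N^I,\theta)\ge\frac s4\,n\eta\ge\frac s{32}\,V(N^I).$$

Finally, $s\ge\frac12\sqrt{(\log_2T)/8}$, so $s/32\ge\sqrt{\log_2T}/200$. $\square$

### Proof of Proposition 2

The policy keeps a tolerance $\varepsilon$, initially $2\varepsilon_0$, and a default price whose expected loss given the schedule is at most $\varepsilon$. It runs consecutive trials. For the analysis, extend $N$ indefinitely.

**A trial.** For each $i\ge0$, let $n_i$ be the least $n$ with $v(n,2^i)\le\varepsilon/4$. Omit $i$ if there is none. If all indices are omitted, post the default price forever. For each remaining $i$, take a plan for $2^i$ periods of size $n_i$ with worst-case regret at most $\varepsilon/2$ per customer.

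Let $x_i$ be the sum of $\min(N_t,n_i)/(2^{i+1}n_i)$ over the periods of the trial so far. Put $b_i=3+2\ln(i+1)$, and draw shifts $U_i$ so that the $b_i-U_i$ are independent unit exponentials. The trial ends once some $x_i\ge b_i$, so its duration does not depend on its shifts.

At the first period boundary where some $x_i\ge U_i$, select the least such $i$. If $U_i\ge0$, replay plan $i$ on the clock $x_i$, with slots of length $2^{-i}$ starting at $U_i$. Post the default price at all other times.

The trial succeeds if $U_i\ge0$ and $x_i$ reaches $U_i+1$ by the end of the trial. In that case, take a uniformly chosen step of the run as the new default price and halve $\varepsilon$.

**Analysis of a trial.** Given the other shifts, the event that $i$ is selected is either empty or of the form $\{U_i\le z\}$, with $z$ at most the final value of $x_i$. Conditionally on this event, $\min(z,b_i)-U_i$ is a unit exponential. This has two consequences.

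- The conditional density of $U_i$ is at most 1. A given period is therefore assigned to a given step of the selected plan with conditional probability at most $2^{-i}$. Hence $\mathbb E\Delta_\theta(p_t)\le\frac32\mathbb E\varepsilon_t$, where $\varepsilon_t$ is the tolerance in period $t$.
- We have $U_i\le z-1$ with conditional probability at least $1/e$. Some index is always selected, so the trial succeeds with probability at least $1/e-\sum_ie^{-b_i}>\frac14$.

**Speed of progress.** Fix $n,k$ as in the statement. Put $v=v(n,k)$ and $b=3+2\ln(1+\log_2k)$. By (1), $v\ge\varepsilon_0/k$. Measure time by giving period $s$ length $\min(N_s/n,1)$.

At a tolerance $\varepsilon\in[8v,2\varepsilon_0]$, choose $i\ge0$ with $4kv/\varepsilon\le2^i<8kv/\varepsilon\le k$. Then $v(n,2^i)\le kv/2^i\le\varepsilon/4$, so $n_i\le n$. A trial at this tolerance lasts at most $2^{i+1}b+1\le17bkv/\varepsilon$.

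The number of trials at one tolerance is dominated by a geometric variable with success probability $\frac14$, whose $L^2$ norm is below 6. By Minkowski's inequality, the total time needed to pass below $\varepsilon$ has $L^2$ norm at most $204bkv/\varepsilon$. At least $k$ units of time precede period $t$, so

$$\mathbb P(\varepsilon_t\ge\varepsilon)\le(204bv/\varepsilon)^2.$$

Summing over the tolerances above $204bv$ gives $\mathbb E\varepsilon_t\le3\cdot204\,bv$. Since $b=O(\ln\ln(4k))$, the claim follows. $\square$

### Proof of Theorem 4

**Part (a).** Each $\Delta_\theta$ is convex. By Jensen's inequality, the averaged default price at level $u$ has loss at most $2F_u/u$ surely. The proof of Theorem 1 then gives

$$L\le(4\lambda+17)\Lambda+Y,\qquad Y\ge0,\qquad\mathbb EY\le2\mathbb E\Lambda/\lambda,$$

where $\Lambda$ has the law of $L(\sigma,A,\theta)$. Taking expectations gives the regret bound.

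CVaR is monotone, subadditive and positively homogeneous. For a nonnegative variable it lies between the mean and $1/\delta$ times the mean. Using $\lambda\le1/(\lambda\delta)$, we obtain

$$\mathrm{CVaR}_\delta(L)\le\Big(21\lambda+\frac2{\lambda\delta}\Big)\mathrm{CVaR}_\delta(\Lambda)\le\frac{23}{\lambda\delta}\,\mathrm{CVaR}_\delta(\Lambda).$$

**Part (b).** Take a large integer $n\ge1/\delta$, and put $\varepsilon=1/n$. For $p\in[1,5]$ and $\theta=\pm1$, let

$$r(p;\theta)=10+\theta\varepsilon(p-2)-2(p-3)_+-(1+\theta)(p-4)_+.$$

Demand is $r(p;\theta)/p$ plus mean-zero noise. The noise has a fixed density, supported on $[-0.1,0.1]$, whose square root is Lipschitz on $\mathbb R$.

Both revenues are concave, with maximum $10+\varepsilon$. We have $\Delta_++\Delta_-\ge2\varepsilon$ everywhere, and $\Delta_+(p)\ge1$ for $p>4$.

Let $A$ be one period of size $n$ followed by $\lceil4n/\delta\rceil$ periods of size one. The policy $\sigma$ first posts 2 and loses 1. It next posts 5 and loses at most 6. At that price the two demand distributions have disjoint supports, so it posts the optimal price from then on. Its loss is at most 7.

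Every policy has expected loss at least 1 on $A$ under some model, which settles the case $\alpha>1/\delta$. Suppose $\alpha\le1/\delta$, and put $h=\lceil4\alpha n\rceil$. Place the large period last. Let $E$ be the event that a price above 4 is posted in the first $h$ periods.

Let $\mathbb P_\pm$ be the laws of the $h$-period history, stopped when such a price is first chosen and before its demand is seen. On $[1,4]$ the mean demands differ by at most $2\varepsilon$. One observation therefore has Hellinger affinity at least $1-c\varepsilon^2$, where $c$ depends only on the noise density. By induction, the affinity of $\mathbb P_+$ and $\mathbb P_-$ is at least $(1-c\varepsilon^2)^h$. Since $h\varepsilon^2\le5/(n\delta)$, their total variation distance is at most $\frac14$ for large $n$, uniformly in $\alpha$.

Define

$$Y_\pm=\mathbf 1_{E^c}\min\Big\{h\varepsilon,\ \sum_{t\le h}\Delta_\pm(p_t)\Big\}.$$

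Then $0\le Y_\pm\le h\varepsilon$ and $Y_++Y_-\ge h\varepsilon\mathbf 1_{E^c}$. The regret assumption gives

$$\frac{h\varepsilon}2\ge2\alpha\ge\mathbb E_+Y_++\mathbb E_-Y_-\ge h\varepsilon\Big(\mathbb P_+(E^c)-\frac14\Big).$$

Hence $\mathbb P_+(E)\ge\frac14$. Under $\theta=+1$, some period $t\le h$ therefore has $p_t>4$ with probability at least $1/(4h)\ge1/(20\alpha n)$.

Move the large period to position $t$. The law of $p_t$ is unchanged, so $L\ge n$ with at least this probability. Therefore

$$\mathrm{CVaR}_\delta(L)\ge n\min\Big\{1,\frac1{20\alpha n\delta}\Big\}=\frac1{20\alpha\delta}.\qquad\square$$
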